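# Near-Optimal Detection of Smooth Curves Requires Large Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the cost of detecting a thin smooth curve, the graph of an unknown function, in an $n\times n$ image with white Gaussian noise of known variance. We consider *convex detectors*: tests whose acceptance region is described by a linear or semidefinite program, with any number of auxiliary variables. Scans, multiscale max-sum algorithms and semidefinite relaxations are of this kind. We prove unconditional lower bounds on their size.

i) Polynomial curves of fixed degree $k$ are detectable at amplitude $O(\sqrt{\log n})$ with size $O(n^{k+1})$. At any amplitude $n^{o(1)}$, a convex detector needs size $n^{\lfloor (k-1)/2\rfloor-o(1)}$.

ii) Analytic curves are detectable at amplitude $O(\log n)$. At any amplitude $n^{o(1)}$, convex detectors of polynomial size are asymptotically powerless.

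iii) For analytic curves and amplitudes $\log^2 n\le A\le n^{c}$, with $c$ a small absolute constant, the least size of a powerful convex detector is $n^{\Theta(\log n/\log A)}$.

The detector need not approximate a likelihood ratio, certify anything, or tolerate any change in the noise level. The bounds do not cover nonconvex algorithms.

**Index Terms**—Curve detection, effective dimension, extension complexity, Hough transform, multiscale geometric analysis, semidefinite programming, statistical–computational gaps.

## I. INTRODUCTION

A point source that moves during a long exposure leaves a faint track in the image. Uniform motion gives a straight track, and each further term in the law of motion adds a parameter to the search. How does the cost of sensitive detection grow with the number of parameters?

Arias-Castro, Donoho, and Huo [1] asked two questions about a class of geometric objects: what is the weakest detectable signal, and how much computation is needed to detect it? For segments, disks, rectangles and ellipses in an $n\times n$ image, they found that $n^{2+o(1)}$ operations suffice, whatever the class. They also argued that their costs are optimal. That argument counts disjoint objects, so it can never give a bound larger than the number of pixels.

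For thin curves, the number of essentially different objects far exceeds the number of pixels. A Hough transform tries them all. One may hope that a multiscale scheme, a dynamic program or a convex relaxation would restore near-linear cost. We show that no convex detector does.

### A. Curve Detection

Let $\mathbb A_\infty$ be the class of functions $f$ that are holomorphic on $\{|z|<2\}$, real on the real axis, and obey $|f-\tfrac12|\le\tfrac14$ on that disk. Let $\mathbb A_k\subset\mathbb A_\infty$ consist of the polynomials of degree at most $k$.

We draw the graph of $f$ over $[0,1]$ by splitting a unit of brightness in each column between the two nearest pixels. With $\Lambda(y)=(1-|y|)_+$, put
$$\varphi_f(i,j)=\Lambda\big(j-nf(i/n)\big),\quad 0\le i,j<n,\qquad \xi_f=\varphi_f/|\varphi_f|,$$
where $|\cdot|$ is the Euclidean norm. Let $Z$ be an array of independent $\mathcal N(0,1)$ variables. We test
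$$H_0:\ X=Z\qquad\text{against}\qquad H_1:\ X=A\xi_f+Z,\quad f\in\mathbb A_k .$$

*Definition 1.1:* The **risk** of the test that accepts $H_0$ on a set $K$ is
$$P(Z\notin K)+\sup_{f\in\mathbb A_k}P(A\xi_f+Z\in K).$$
Following [1], a sequence of tests is **asymptotically powerful** if its risk tends to $0$, and **asymptotically powerless** if its risk is at least $1-o(1)$.

### B. Convex Detectors

*Definition 1.2:* A **convex detector of size** $r$ on $\mathbb R^N$ is a test with acceptance region
$$K=\Big\{x:\ \exists y\ \text{ such that }\ M_0+\sum_p x_pM_p+\sum_j y_jM_j'\succeq0\Big\},\tag{1.1}$$
where the $M$'s are real symmetric $r\times r$ matrices.

The matrices are arbitrary and may depend on $n$, $k$ and $A$. Linear operations on the image are free. The model includes the following tests.

- *Scans.* Comparing $r$ filter outputs with $r$ thresholds has size $r$. The generalized likelihood ratio test over a net, and the general algorithm of [1, Appendix III], are scans.
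- *Max-sum algorithms.* Start from linear forms in the pixels, and apply sums, positive multiples and $s$ binary maxima. Rejecting for large output has size at most $2s+1$. Best-path searches over chains of beamlets are of this kind.
- *Relaxations.* The $\chi^2$ test, spectral norm tests, and linear or semidefinite relaxations of the scan all have the form (1.1).

Every Bayes test has a convex acceptance region, because a mixture likelihood ratio is a convex function of the data. Thus convexity itself costs no statistical power.

Here are the main results. Throughout, $c$ and $C$ denote positive absolute constants, and $A=A_n\ge1$.

*Theorem 1.3:* Fix $k\ge1$ and $\eta>0$, and consider $\mathbb A_k$. If $A\ge C\sqrt{k\log n}$, a scan of size $O(n^{k+1})$ is asymptotically powerful. If $A=n^{o(1)}$, every sequence of convex detectors of size at most $n^{\lfloor (k-1)/2\rfloor-\eta}$ is asymptotically powerless.

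The exponent of the cost therefore grows linearly with the number of parameters. For $k\ge7$, size near-linear in the number of pixels is impossible.

*Theorem 1.4:* Consider $\mathbb A_\infty$. If $A\ge C\log n$, there is an asymptotically powerful scan. If $A=n^{o(1)}$, every sequence of convex detectors of size $n^{O(1)}$ is asymptotically powerless.

*Theorem 1.5:* Let $k=k_n\in\{1,2,\dots,\infty\}$ and $\log^2n\le A\le n$, and put
$$\kappa=\min\{k,\ \log n/\log A\}.$$
For $\mathbb A_k$, a scan of size at most $n^{C\kappa}$ is asymptotically powerful. Every sequence of convex detectors of size at most $n^{c\kappa-2}$ is asymptotically powerless.

For large $\kappa$, this determines the tradeoff between amplitude and size up to a constant factor in the exponent.

### C. The Viewpoint: Cutting the Curve into Pieces

Lower bounds for convex programs usually concern *relaxations*, which must be valid on every input. A detector has an easier job, because it can exploit the fact that the noise lies in a thin spherical shell. In $\mathbb R^N$, the $\chi^2$ test detects a shift in any direction once its length is much larger than $N^{1/4}$. A valid upper bound on all correlations $\langle\xi,Z\rangle$ with unit vectors $\xi$ is about $\sqrt N$.

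The same effect limits the proofs. We can add independent noise of variance a little below $N^{-1/2}$ per pixel without changing the behavior of any test, and no more. After such smoothing, the slack matrix of the program is close to a sum of squares of degree about $\sqrt N$. For an image this degree is $n$. The program can still depend strongly on short arcs of the curve, so its dependence on the amplitude of the whole curve need not have low degree.

We therefore cut the curve into $m$ pieces, each too faint to see, and give each piece its own amplitude. We allow arbitrary dependence on each amplitude. What we show is that a small program can only *couple a few of them at a time*. Geometrically, this holds because $J$ separated pieces of a random curve of degree $2J-1$ are jointly spread over nearly $N^J$ dimensions. Degree $\sqrt N$ compensates for only a factor $N^{J/2}$.

A program that couples few pieces responds to the whole curve as it does to a signed mixture of images that each contain only a few pieces. Those images look like noise.

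### D. Related Work

*1) Geometric detection:* Thresholds and fast scans for many classes have followed [1]; see [2]–[4]. Conditional hardness results are known for combinatorial classes such as submatrices [5]. We know of no earlier superlinear lower bound, conditional or for all convex programs, for detecting one smooth curve in white noise.

*2) Sizes of convex programs:* This subject began with Yannakakis [6] and was extended to semidefinite programs in [7], [8]. Lee, Raghavendra, and Steurer [9] proved the first superpolynomial semidefinite bounds for explicit polytopes. We borrow their plan: use matrix entropy to replace the program by low-degree squares, then lower the degree by a random restriction.

Exponential bounds were recently obtained by Kothari and Lin [10], whose lifting theorem also involves a noise operator, and in [11], from bounded independence. Lemma 3.3 below belongs to this circle of ideas, and we claim no priority for it. Brown-Cohen and Raghavendra [12] treat linear relaxations that refute random instances. All of these results concern formulations or relaxations that are valid on every input.

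*3) Other ingredients:* Our signed weight is a truncated likelihood ratio, as in pseudo-calibration [13]. It is truncated by coordinate degree, a notion studied in [14]. Lemma 3.2 is a weak form of the bounds of Ball [15] and Nazarov [16] on the Gaussian perimeter of convex sets. We include a direct proof.

### E. Contributions

- *A lower bound for testing itself.* Theorem 3.1 applies to arbitrary tests of the form (1.1), in the exact Gaussian model, for any signal that can be cut into faint, jointly spread pieces.
- *A spread estimate for curves.* Lemma 4.1 shows that polynomial curves have such pieces.
- *An unconditional gap.* For convex detectors, a single analytic curve exhibits a statistical–computational gap, with the tradeoff given by Theorem 1.5.

## II. DETECTING CURVES BY SCANNING

We first prove the upper bounds. The scan examines only the first $1/s$ of the image, where $s\ge1$.

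Write $f(t)=\frac12+\sum_j a_jt^j$. Cauchy's estimate gives $|a_j|\le2^{-j}/4$. Put
$$d=\min\big\{k,\ \lceil\log(10n)/\log(2s)\rceil\big\}.$$
Drop the terms of degree above $d$, and round the other coefficients to multiples of $1/(10n(d+1))$. The resulting polynomial $\tilde f$ is within $1/(10n)$ of $f$ on $[0,1/s]$. At most $M=(6n(d+1))^{d+1}$ polynomials arise, and $\log M\le Cd\log n$.

As filters, use the arrays $\varphi_{\tilde f}$, restricted to the columns with $i/n<1/s$ and normalized. A column $(\Lambda(j-y))_j$ has squared norm in $[\frac12,1]$ and is $\sqrt2$-Lipschitz in $y$. So corresponding columns of $\varphi_f$ and $\varphi_{\tilde f}$ have inner product at least $0.4$, and the filter belonging to $f$ has mean at least $0.4A/\sqrt s$.

Reject when some filter output exceeds $2\sqrt{\log M}$. The false alarm probability is at most $1/M$. The test is asymptotically powerful whenever
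$$0.4A/\sqrt s\ge3\sqrt{\log M}.$$
Taking $s=1$ gives the upper bounds in Theorems 1.3 and 1.4. Taking $s=\sqrt A$ gives the upper bound in Theorem 1.5, since then $d\le C\kappa$ and $A^{3/4}\ge\log^{3/2}n$. ∎

## III. AN ABSTRACT LOWER BOUND

### A. Assumptions and Statement

Let $Z$ be standard Gaussian in $\mathbb R^N$, with law $\gamma$. Let $S$ be a random object, independent of $Z$. It determines a signal $\mu\in\mathbb R^N$, orthonormal vectors $u_1,\dots,u_m$, and numbers $b_1,\dots,b_m$. Put $\mu'=\sum_l b_lu_l$.

Fix $J\ge1$. Call $L\subset\{1,\dots,m\}$ **separated** if it has $J$ elements, no two of them consecutive.

**[CD-1]** *Faint Pieces.* Almost surely, $|b_l|\le m^{-2/5}$ for all $l$, and $|\mu-\mu'|\le m^{-1/20}$.

**[CD-2]** *Joint Spread.* For every separated $L$ and every fixed tensor $T\in(\mathbb R^N)^{\otimes J}$,
$$E\Big\langle T,\bigotimes_{l\in L}u_l\Big\rangle^2\le\lambda|T|^2 .$$

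Independent, uniformly distributed directions would give $\lambda=N^{-J}$.

*Theorem 3.1:* There is an absolute constant $m_0$ with the following property. Suppose that [CD-1] and [CD-2] hold with $m\ge m_0$, and that
$$\log(rN)+J\log m\le m^{1/10},\qquad r\,m^{16J}N^{(J+1)/2}\lambda\le1.\tag{3.1}$$
Then every convex detector $K$ of size $r$ obeys
$$P(\mu+Z\in K)\ge P(Z\in K)-m^{-1/100}.$$

### B. Three Lemmas

We write $\|\cdot\|_F$ for the Frobenius norm. Pinsker's inequality gives
$$d_{TV}\big(\mathcal N(a,\Gamma),\mathcal N(b,I)\big)\le|a-b|+\|\Gamma-I\|_F\qquad\text{if }\|\Gamma-I\|_F\le\tfrac12 .\tag{3.2}$$

The first lemma says that when a convex set contains a typical point, it contains almost all of a small Gaussian cloud around that point. It is proved in Appendix I.

*Lemma 3.2:* Let $K$ be convex, $\Sigma\succ0$, $D\ge1$, and $D^2\|\Sigma\|_F\le\eta\le\frac12$. Let $X_0\sim\mathcal N(0,I-\Sigma)$ and $W\sim\mathcal N(0,\Sigma)$ be independent. With probability at least $\gamma(K)-13\eta^{1/4}$,
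$$P(X_0+W\notin K\mid X_0)\le e^{-2D^2/9}.$$

Let $P_tF(y)=EF(e^{-t}y+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein–Uhlenbeck semigroup. A **smooth square** is a matrix function
$$Q(y)=\int G_\alpha(y)G_\alpha(y)^{\mathsf T}\,\nu(d\alpha),$$
where $\nu$ is a finite measure and the $r\times r$ matrix functions $G_\alpha$ are smooth, with derivatives of each order uniformly bounded. The **energy** of this representation is
$$\int E|\nabla^JG_\alpha(Z)|^2\,\nu(d\alpha).$$
Here $|\nabla^JG|^2$ sums the squares of all $J$th partial derivatives of all entries.

The second lemma is proved in Appendix II.

*Lemma 3.3:* Let $0<\delta<\frac12$ and $t>0$. Let $F$ be a measurable map from $\mathbb R^N$ to positive semidefinite $r\times r$ matrices, with $\operatorname{Tr}F\le r/\delta$ everywhere and $E\operatorname{Tr}F(Z)\le r$. Then $P_tF=Q+R$, where $R\succeq0$, $E\operatorname{Tr}R(Z)\le\delta$, and $Q$ is a smooth square of energy at most
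$$2r\big(CJ\log^2(r/\delta)/t\big)^J .$$

The third lemma supplies a signed weight that shifts all $m$ amplitudes. The weight is nonnegative on squares of functions that couple few of them. Write $\partial_L=\prod_{l\in L}\partial_l$. The proof is in Appendix III.

*Lemma 3.4:* Let $m\ge4$ and $\theta\in[-1,1]^m$, and let $g$ be standard Gaussian in $\mathbb R^m$. There is a function $w$ with
$$|w|\le m^{5J},\qquad Ew(g)=1,\qquad E[w(g)g]=\theta/\sqrt{2\pi},$$
such that every smooth bounded matrix function $G$ on $\mathbb R^m$ with bounded derivatives obeys
$$E\big[w(g)G(g)G(g)^{\mathsf T}\big]\succeq-m^{10J}\sum_{L\text{ separated}}E\|\partial_LG(g)\|_F^2\cdot I .$$

### C. Proof of Theorem 3.1

We construct a random point that lies in $K$ with probability nearly $\gamma(K)$, and whose law is close to that of $\mu+Z$. We may assume $\gamma(K)\ge m^{-1/100}$. Put
$$\delta=e^{-m^{1/8}},\qquad \varepsilon=\frac1{m\sqrt N},\qquad v=m^{-3/4},\qquad \rho=\sqrt{1-\varepsilon}=e^{-t}.$$
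All inequalities below hold for $m$ larger than an absolute constant. By (3.1), $\delta$ is then smaller than any fixed power of $1/(rNm^J)$ that we need.

*1) Normalizing the program:* Let $\mathcal V$ be the linear space of triples $(z,x,B)$ such that, for some $y$,
$$B=zM_0+\sum_p x_pM_p+\sum_j y_jM_j' .$$
By (1.1),
$$(z,x,B)\in\mathcal V,\quad z>0,\quad B\succeq0\quad\Longrightarrow\quad x/z\in K.\tag{3.3}$$

For $x\in K$, choose the feasible $y$ of least norm. This gives a Borel function $B(x)\succeq0$ with $(1,x,B(x))\in\mathcal V$. Choose $K_1\subset K$ on which $B$ is bounded, with $\gamma(K\setminus K_1)\le\delta$. Put
$$\gamma_1=\gamma(K_1),\qquad \bar x=E[Z\mid Z\in K_1],\qquad H=E[B(Z)\mid Z\in K_1].$$
Then $(1,\bar x,H)\in\mathcal V$ and $|\bar x|\le1/\gamma_1\le2m^{1/100}$.

The set $K$ contains the open ball of radius $\gamma_1$ about $\bar x$. Indeed, if $x\notin K$, there is a unit vector $p$ with $\langle p,x-x'\rangle\ge0$ for all $x'\in K$. Since the standard normal density is below $\frac12$,
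$$\langle p,x-\bar x\rangle\ge\gamma_1^{-1}\int_0^\infty(\gamma_1-s/2)_+\,ds=\gamma_1 .$$

For almost every $x\in K_1$, the range of $B(x)$ lies in that of $H$. Discard the exceptions. Put $B'=H^{-1/2}BH^{-1/2}$, using the pseudoinverse, and define
$$K_0=\{x\in K_1:\operatorname{Tr}B'(x)\le r/\delta\},\qquad F=B'\,1_{K_0}.$$
Then $E\operatorname{Tr}F(Z)\le r$ and $H^{1/2}FH^{1/2}=B\,1_{K_0}$. Markov's inequality gives $\gamma(K\setminus K_0)\le2\delta$.

We have $t\ge\varepsilon/2$, $J\le m^{1/10}$ and $\log(r/\delta)\le2m^{1/8}$. Lemma 3.3 therefore gives
$$P_tF=Q+R,\qquad \text{energy of }Q\le2r(m^2\sqrt N)^J,\qquad E\operatorname{Tr}R(Z)\le\delta.\tag{3.4}$$
This decomposition does not depend on $S$.

*2) Splitting the noise:* Let $\Pi$ be the orthogonal projection onto the span of the $u_l$. Given $S$, take independent vectors $V\sim\mathcal N(0,I-v\Pi)$, $g\sim\mathcal N(0,I_m)$ and $Z'\sim\gamma$. Put
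$$Y=V+\sqrt v\sum_l g_lu_l,\qquad X=\rho Y+\sqrt\varepsilon\,Z' .$$
Given $S$, each of $Y$ and $X$ has law $\gamma$. In particular, $Y$ is independent of $S$.

Write $E'$ and $P'$ for conditioning on $(S,V)$. Under $P'$, the vector $X$ is Gaussian with mean $\rho V$ and covariance
$$\Sigma=\varepsilon I+\rho^2v\Pi,\qquad \|\Sigma\|_F\le2m^{-1/4}.$$
Also, $\rho V\sim\mathcal N(0,I-\Sigma)$ given $S$. Apply Lemma 3.2 conditionally on $S$, with $D=m^{1/10}$ and $\eta=2m^{-1/20}$. The event $\mathcal G=\{P'(X\notin K)\le\delta\}$ obeys
$$P(\mathcal G)\ge\gamma(K)-Cm^{-1/80}.\tag{3.5}$$

*3) A signed average:* Put $\theta_l=\sqrt{2\pi}\,b_l/(\rho\sqrt v)$. By [CD-1], $|\theta_l|\le3m^{-1/40}\le1$. Let $w=w(g)$ be the weight from Lemma 3.4. Then
$$x^*:=E'[wX]=\rho V+\mu' .$$
Define
$$\tilde z=E'[w1_{K_0}(X)],\qquad\tilde x=E'[wX1_{K_0}(X)],\qquad\tilde F=E'[wF(X)].$$
Since $\mathcal V$ is a linear space,
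$$(\tilde z,\tilde x,H^{1/2}\tilde FH^{1/2})\in\mathcal V.\tag{3.6}$$

Put $e_0=1-\tilde z$ and $e=x^*-\tilde x$. We have $P(\mathcal G,\ X\notin K_0)\le3\delta$. By Cauchy–Schwarz,
$$E\big[1_{\mathcal G}(|e_0|+|e|)\big]\le m^{5J}(1+\sqrt N)\sqrt{3\delta}\le\delta^{1/3}.$$
So on $\mathcal G$, outside an event of probability $\delta^{1/12}$,
$$|e_0|+|e|\le\delta^{1/4}.\tag{3.7}$$

*4) The average is almost positive:* Integrating out $Z'$ gives
$$\tilde F=E'[wQ(Y)]+E'[wR(Y)].$$
Apply Lemma 3.4 to each function $g\mapsto G_\alpha(V+\sqrt v\sum_l g_lu_l)$. Since $v\le1$, we obtain $\tilde F\succeq-\beta I$, where
$$\beta=m^{10J}\sum_{L\text{ separated}}\int E'\Big\|\nabla^JG_\alpha(Y)\Big[\bigotimes_{l\in L}u_l\Big]\Big\|_F^2\,\nu(d\alpha)+m^{5J}E'\operatorname{Tr}R(Y).$$

Because $Y$ is independent of $S$, we may condition on $Y$ and apply [CD-2] to the derivative tensor of each entry of $G_\alpha$. There are at most $m^J$ separated sets. By (3.4) and (3.1),
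$$E\beta\le2r\,m^{13J}N^{J/2}\lambda+m^{5J}\delta\le3\varepsilon/m^2 .$$
Hence, outside an event of probability $3/m^2$,
$$\tilde F\succeq-\varepsilon I.\tag{3.8}$$

*5) Repairing the errors:* Suppose that (3.7) and (3.8) hold. Add $\varepsilon(1,\bar x,H)$ to the triple in (3.6). Its matrix part becomes positive semidefinite, so (3.3) gives
$$p_1=\frac{\tilde x+\varepsilon\bar x}{\tilde z+\varepsilon}\in K .$$
By (3.7), the point
$$p_2=\frac{e+\varepsilon\bar x}{e_0+\varepsilon}=\bar x+\frac{e-e_0\bar x}{e_0+\varepsilon}$$
is at distance less than $\gamma_1$ from $\bar x$, so it also lies in $K$. Average $p_1$ and $p_2$ with the positive weights $\tilde z+\varepsilon$ and $e_0+\varepsilon$. This shows that
$$x^{**}:=\frac{\rho V+\mu'+2\varepsilon\bar x}{1+2\varepsilon}\in K .$$
Together with (3.5), we have proved that $P(x^{**}\in K)\ge\gamma(K)-Cm^{-1/80}$.

Given $S$, the vector $x^{**}$ is Gaussian. Since $|\mu'|\le m^{1/10}$, its mean is within
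$$m^{-1/20}+2\varepsilon(|\mu'|+|\bar x|)\le2m^{-1/20}$$
of $\mu$. Its covariance is within $\|\Sigma\|_F+4\varepsilon\sqrt N\le3m^{-1/4}$ of $I$ in Frobenius norm. By (3.2),
$$P(\mu+Z\in K)\ge\gamma(K)-Cm^{-1/80}\ge\gamma(K)-m^{-1/100}.\qquad∎$$

## IV. LOWER BOUNDS FOR CURVES

Now $N=n^2$. Let $k\ge2J-1$, put $a=4^{-J-1}$, and take as the random object
$$f(t)=\tfrac12+\sum_{j=0}^{2J-1}a_jt^j,\qquad a_j\ \text{independent and uniform on }[-a,a].$$
Then $f\in\mathbb A_k$, since $a\sum_{j<2J}2^j\le\frac14$. The signal is $\mu=A\xi_f$. Throughout this section, $m$ exceeds an absolute constant and $m\le n/2$.

### A. Verifying [CD-1]

We first remove the lowest vertical frequencies, which carry little of the signal. With $\hat\Lambda(\omega)=\int\Lambda(y)e^{-i\omega y}\,dy$, define $\psi$ by
$$\hat\psi=\hat\Lambda\cdot1_{\{|\omega|\ge1/m\}}.$$
Since $|\hat\Lambda|\le1$, Parseval's identity gives, for every $y$,
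$$\sum_{j\in\mathbb Z}(\Lambda-\psi)(j-y)^2=\frac1{2\pi}\int_{|\omega|<1/m}|\hat\Lambda|^2\le\frac1m .$$

Put $\varphi'(i,j)=\psi(j-nf(i/n))$ for $0\le i,j<n$. Each column of $\varphi'$ has norm in $[\frac12,2]$. Let $\varphi'_l$ be the restriction of $\varphi'$ to the strip $(l-1)/m\le i/n<l/m$. Then
$$\frac n{8m}\le|\varphi'_l|^2\le\frac{8n}m .\tag{4.1}$$

Set $u_l=\varphi'_l/|\varphi'_l|$ and $b_l=A|\varphi'_l|/|\varphi_f|$. The $u_l$ have disjoint supports, so they are orthonormal. Since $|\varphi_f|^2\ge n/2$,
$$|b_l|\le4A/\sqrt m,\qquad|\mu-\mu'|\le A\sqrt{2/m}.$$
Thus [CD-1] holds whenever $4A\le m^{1/10}$.

### B. Verifying [CD-2]

*Lemma 4.1:* These pieces obey [CD-2] with $\lambda=m^{6J^2}n^{-2J}$.

*Proof:* Fix a separated set $L$ and a tensor $T$. Let $x=(x_l)_{l\in L}$ range over tuples of column positions $x_l=i_l/n$, with $x_l$ in strip $l$. Points in different strips of $L$ are at least $1/m$ apart.

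Let $T_x$ be the slice of $T$ at these columns, indexed by tuples of rows. For $y\in\mathbb R^J$, put
$$\Phi_x(y)=\sum_{(j_l)}T_x\big((j_l)\big)\prod_{l\in L}\psi(j_l-y_l),\qquad\Psi_x=\Phi_x\big((nf(x_l))_{l\in L}\big).$$
By (4.1),
$$\Big\langle T,\bigotimes_{l\in L}u_l\Big\rangle^2\le(8m/n)^J\Big(\sum_x\Psi_x\Big)^2 .\tag{4.2}$$

Linear interpolation is a contraction from $\ell^2$ to $L^2$, and removing frequencies is an orthogonal projection. Hence $\|\Phi_x\|_2\le|T_x|$. Also, $\hat\Phi_x$ is integrable and vanishes unless $|\omega_l|\ge1/m$ for every $l$.

The joint density of the coefficients $a_j$ is at most
$$\Omega=\prod_{j=0}^{2J-1}\frac1a\left(\frac{\sin(a_j/a)}{a_j/a}\right)^2 .$$
Each factor is bounded by $1/a$, has integral $\pi$, and has Fourier transform supported in $[-2/a,2/a]$. We bound $\int(\sum_x\Psi_x)^2\,\Omega$, where the integral runs over all coefficient vectors in $\mathbb R^{2J}$.

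*Diagonal terms.* Fix $a_J,\dots,a_{2J-1}$. The map from $(a_0,\dots,a_{J-1})$ to $(nf(x_l))_l$ is affine. By Vandermonde's formula, its determinant is at least $n^Jm^{-J^2/2}$ in absolute value. Therefore
$$\int\Psi_x^2\,\Omega\le(\pi/a)^J\,m^{J^2/2}n^{-J}|T_x|^2\le m^{J^2}n^{-J}|T_x|^2 .\tag{4.3}$$

*Cross terms.* By Fourier inversion, $\int\Psi_x\Psi_{x'}\,\Omega$ vanishes unless there are frequencies $\omega,\omega'\in\mathbb R^J$, with every $|\omega_l|\ge1/m$, such that
$$\Big|\sum_{l\in L}\big(\omega_lx_l^{\,j}-\omega'_l(x'_l)^j\big)\Big|\le\frac2{an}\qquad(0\le j<2J).\tag{4.4}$$
Suppose that (4.4) holds, and fix $l\in L$. The polynomial
$$p(t)=(t-x'_l)\prod_{h\in L\setminus\{l\}}(t-x_h)(t-x'_h)$$
has degree $2J-1$. The absolute values of its coefficients sum to at most $2^{2J-1}$, and it vanishes at every node except possibly $x_l$. Combining the inequalities (4.4) with these coefficients gives
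$$|\omega_l\,p(x_l)|\le4^J/(an).$$
On the other hand, $|p(x_l)|\ge|x_l-x'_l|\,m^{-(2J-2)}$. Hence
$$n|x_l-x'_l|\le4\cdot16^Jm^{2J-1}.$$
This leaves at most $m^{3J}$ choices for each $x_l'$. So each $x$ has a nonzero cross term with at most $m^{3J^2}$ tuples $x'$.

Using $2|\Psi_x\Psi_{x'}|\le\Psi_x^2+\Psi_{x'}^2$ and (4.3), we get
$$E\Big(\sum_x\Psi_x\Big)^2\le m^{4J^2}n^{-J}|T|^2 .$$
The lemma follows from (4.2). ∎

### C. Proofs of the Main Theorems

*Theorem 4.2:* Let $n$ exceed an absolute constant, and let $A\ge1$, $J\ge1$ and $k\ge2J-1$. Every convex detector of size
$$r\le n^{J-1}(A\log n)^{-700J^2}$$
has risk at least $1-(A\log n)^{-0.3}$ for the class $\mathbb A_k$.

*Proof:* Take $m=\lceil(A\log n)^{30}\rceil$. Then $4A\le m^{1/10}$, and
$$1\le r\le n^{J-1}m^{-22J^2}.$$
This forces $22J\log m\le\log n$. In particular, $m\le n/2$ and
$$\log(rN)+J\log m\le\log^2n+3\log n\le m^{1/10}.$$
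By Lemma 4.1,
$$r\,m^{16J}N^{(J+1)/2}\lambda\le r\,m^{22J^2}n^{1-J}\le1 .$$
So Theorem 3.1 applies. The worst-case miss probability is at least the average one, and the risk is therefore at least $1-m^{-1/100}$. ∎

For Theorem 1.3, take $J=\lfloor(k+1)/2\rfloor$.

For Theorem 1.4, take $J$ to be a sufficiently large constant, depending on the polynomial that bounds the size.

For Theorem 1.5, take $c=1/4200$ and $J=\lfloor\kappa/2100\rfloor$. If $J=0$, the claim is vacuous. Otherwise $2J-1\le k$. Since $A\log n\le A^{3/2}$, we have $(A\log n)^{700J^2}\le n^{J/2}$. Theorem 4.2 then covers all sizes up to $n^{J/2-1}$, which is at least $n^{c\kappa-2}$. ∎

## V. OTHER DETECTORS AND OTHER OBJECTS

*The exact exponent:* For degree $k$, the true exponent lies between $\lfloor(k-1)/2\rfloor$ and $k+1$. We have not closed this gap. In particular, we obtain no superlinear bound for parabolas.

*Nonconvex steps:* Our model excludes tests that first quantize the pixels or divide by an estimated noise level. It also excludes the two-stage interval algorithm of [1, Section II]. Some restriction of this kind is to be expected. If a linear program is given the binary digits of the data, it can simulate any Boolean circuit with polynomial overhead [17]. Theorem 1.4 in that model would be a superpolynomial lower bound for general circuits.

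*Other classes:* Theorem 3.1 uses no geometry. To apply it to surfaces, flats or chirps, one needs only faint pieces and an analog of Lemma 4.1.

## APPENDIX I
## PROOF OF LEMMA 3.2

We may assume that $K$ is nonempty. Put $X_1=X_0+DW$. By (3.2), $d_{TV}(X_0,X_1)\le\eta$ and $P(X_0\in K)\ge\gamma(K)-\eta$.

Let $d(x)=\inf_{y\in K}|D^{-1}\Sigma^{-1/2}(x-y)|$, and write $d_0=d(X_0)$. The function $d$ is convex. On $\{d_0>0\}$, the variable $G=\langle\nabla d(X_0),DW\rangle$ is standard normal given $X_0$, and
$$d(X_1)\ge(d_0+G)_+ .$$

For $\tau>0$, let $\phi(s)=1-e^{-s/\tau}$ for $s\ge0$, and $\phi(s)=s/\tau$ for $s<0$. This function is increasing and continuously differentiable, with $\phi''\ge-\tau^{-2}$. Also $\phi(s_+)=\phi(s)+s_-/\tau$. Since $0\le\phi\circ d\le1$,
$$\eta\ge E\phi(d(X_1))-E\phi(d_0)\ge\frac1\tau E\big[1_{\{d_0>0\}}(d_0+G)_-\big]-\frac1{2\tau^2}.$$
Taking $\tau=\eta^{-1/2}$ bounds the last expectation by $2\sqrt\eta$.

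On $\{d_0>0\}$, put $p=P(d_0+G\le0\mid X_0)$. Then
$$E[(d_0+G)_-\mid X_0]\ge\int_0^\infty(p-s/2)_+\,ds=p^2 .$$
The boundary of $K$ is a null set, and $X_1\in K$ implies $d_0+G\le0$ on $\{d_0>0\}$. Cauchy–Schwarz therefore gives $P(X_0\notin K,\ X_1\in K)\le2\eta^{1/4}$. Hence
$$P(X_0\in K,\ X_1\notin K)\le\eta+2\eta^{1/4}\le3\eta^{1/4}.$$

By Markov's inequality, with probability at least $\gamma(K)-13\eta^{1/4}$, the convex set
$$K'=\{z:X_0+D\Sigma^{1/2}z\in K\}$$
has $\gamma(K')\ge\frac34$. Every halfspace containing $K'$ then has measure at least $\frac34$, so $K'$ contains the ball of radius $\frac23$ about $0$. Thus $DK'=K'+(D-1)K'$ contains the $\frac23(D-1)$-neighborhood of $K'$.

The Gaussian isoperimetric inequality [18] states that the $s$-neighborhood of a set of measure $\Phi(b)$ has measure at least $\Phi(b+s)$, where $\Phi$ is the normal distribution function. So $\gamma(DK')\ge\Phi(2D/3)\ge1-e^{-2D^2/9}$. Finally, $\gamma(DK')=P(X_0+W\in K\mid X_0)$. ∎

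## APPENDIX II
## PROOF OF LEMMA 3.3

Sums of smooth squares are smooth squares, and their energies add. Applying $P_s$ preserves smooth squares and does not increase the energy. To see this, use the factors $y\mapsto G_\alpha(e^{-s}y+\sqrt{1-e^{-2s}}\,z)$, with $z\sim\gamma$ as an additional index.

Put
$$T_1=\lceil4\log(r/\delta)\rceil,\qquad T_2=\lceil\log_2(r/\delta)\rceil,\qquad h=\frac t{T_1T_2}.$$
Call $E\operatorname{Tr}F(Z)$ the mass of $F$. We prove the following halving step.

*If $F\succeq0$ has mass $\sigma\ge\delta$ and $\operatorname{Tr}F\le r/\delta$, then $P_{T_1h}F$ is the sum of a smooth square of energy at most $\sigma(J/h)^J$ and a positive semidefinite remainder. The remainder has mass at most $\sigma/2$ and trace at most $r/\delta$.*

Write $\mathcal E(F)=E\operatorname{Tr}[F\log F](Z)$. We have $\mathcal E(F)\le\sigma\log(r/\delta)$. Jensen's inequality, applied to the eigenvalues, gives
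$$\mathcal E(P_{T_1h}F)\ge\sigma\log(\sigma/r)\ge-\sigma\log(r/\delta).$$
So for some $0\le j<T_1$, the function $F_j=P_{jh}F$ obeys
$$\mathcal E(F_j)-\mathcal E(P_hF_j)\le\sigma/2 .$$

The scalar inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, summed over pairs of eigenvectors with their squared overlaps as weights, gives
$$\|U^{1/2}-V^{1/2}\|_F^2\le\operatorname{Tr}[U\log U-U\log V-U+V].$$
This holds for $U,V\succeq0$ when the range of $U$ lies in that of $V$.

Let $Z,Z'$ be standard Gaussian vectors with correlation $e^{-h}$. Take $U=F_j(Z')$ and $V=E[U\mid Z]=P_hF_j(Z)$. The range condition holds almost surely, and the right side has mean $\mathcal E(F_j)-\mathcal E(P_hF_j)$.

Put $G=P_h(F_j^{1/2})$, so that $G(Z)=E[U^{1/2}\mid Z]$. A conditional mean is the best mean-square approximation, so
$$E\|U^{1/2}-G(Z)\|_F^2\le\sigma/2 .$$
The function $F'=P_hF_j-G^2$ satisfies $F'(Z)=E[(U^{1/2}-G(Z))^2\mid Z]$. It is therefore positive semidefinite, with mass at most $\sigma/2$ and trace at most $r/\delta$.

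The function $G$ is smooth with bounded derivatives, because $F_j^{1/2}$ is bounded. Its Hermite expansion gives
$$E|\nabla^JG(Z)|^2\le\sup_{d\ge0}\big(d^Je^{-2hd}\big)\,E\|F_j^{1/2}(Z)\|_F^2\le\sigma(J/h)^J .$$
With $s=(T_1-j-1)h$, we have $P_{T_1h}F=P_s(G^2)+P_sF'$. This proves the halving step.

Apply the step repeatedly to the remainder. After at most $T_2$ rounds, its mass is at most $\delta$. Run the semigroup on every term for whatever part of the time $t$ it has not yet used. The masses at the start of the rounds sum to at most $2r$, so the total energy is at most $2r(J/h)^J$. ∎

## APPENDIX III
## PROOF OF LEMMA 3.4

Put $\eta_l=\theta_l\operatorname{sign}(g_l)$, and define
$$q=\sum_{U\subset\{1,\dots,m\},\ \#U\le4J}\ \prod_{l\in U}\eta_l,\qquad w=\frac{1+q}2 .$$
Then $|q|\le(m+1)^{4J}\le m^{5J}$, $Eq=1$, and $E[qg_l]=\theta_l\sqrt{2/\pi}$. This gives the first three claims.

The $\eta_l$ are independent and centered. So if $\Theta$ is a sum of integrable functions, each depending on at most $4J$ coordinates, then
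$$E[q\Theta]=E\Big[\Theta\prod_{l=1}^m(1+\eta_l)\Big].\tag{A.1}$$
The product on the right is nonnegative.

Expand $G$ in Hermite polynomials. Write $G=G_0+G_1$, where $G_0$ collects the terms that involve at most $2J$ coordinates. Each term of $G_1$ involves more than $2J$ coordinates, and hence involves every coordinate of some separated set $L$. Applying $\partial_L$ keeps such terms orthogonal and does not decrease their norms. Thus
$$E\|G_1\|_F^2\le\sum_{L\text{ separated}}E\|\partial_LG\|_F^2 .\tag{A.2}$$

Fix a unit vector $x$, and put $h_i=G_i^{\mathsf T}x$ for $i=0,1$. Orthogonality gives $E\langle h_0,h_1\rangle=0$. Equation (A.1) gives $E[q|h_0|^2]\ge0$. Also, $2q\langle h_0,h_1\rangle\ge-|h_0|^2-q^2|h_1|^2$. Therefore
$$2\,x^{\mathsf T}E[wGG^{\mathsf T}]\,x=E\big[(1+q)|h_0+h_1|^2\big]\ge E\big[(1+q-q^2)|h_1|^2\big]\ge-2m^{10J}E\|G_1\|_F^2 .$$
Now apply (A.2). ∎
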